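# The Worst Case of Paired Serial Dictatorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** A university allocates courses and dorms by two independent lotteries and considers letting students give up priority in one for priority in the other. The resulting mechanism, *paired serial dictatorship*, hurts nobody when students differ only in the weight they place on the two markets. This paper determines how much harm it can do otherwise, in a continuum economy with utility measured from the outside option. If courses are substitutes, every student can secure half of her expected utility under the lotteries. The bound is tight for all students at once, in economies with a unique equilibrium. With unit demand, $N$ goods per market, and any fixed number of signals above one, the worst simultaneous outcome is a fraction $\frac12+e^{-\Theta(\sqrt N)}$. With complementary pairs of courses, every student can lose nearly everything. Finally, any rule that orders students by finitely many messages has an equilibrium, in some economy, that hurts everyone, provided it has an equilibrium in which each of its two or more messages is strictly preferred by a positive mass of students.

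**Keywords:** Serial Dictatorship, Linked Markets, Ex-Ante Welfare.
**JEL Codes:** C78, D47.

## 1 Introduction

Institutions that allocate several kinds of goods without money often run a separate random serial dictatorship (RSD) for each. This practice, *independent RSD*, ignores which market an agent cares about most. Gao (2025) proposes a simple repair. Under paired serial dictatorship, each student sends a signal, and a higher signal moves her forward in the queue for courses and backward in the queue for dorms.

Gao shows that pairing weakly benefits every student when values within each market are common. In his baseline simulation with heterogeneous values, 917 of 1,000 students gain. He also observes that every outcome of pairing could have arisen under independent RSD. That observation, however, places no bound on expected utility.

Can pairing hurt *every* student, and if so, by how much? This paper answers the question in Gao's continuum model, with utility measured from the outside option.

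- **Substitutes.** If courses are substitutes, each student can secure half of her independent RSD utility, whatever signals the others send (Theorem 1).
- **Tightness.** There are unit-demand economies whose unique equilibrium leaves all students arbitrarily close to one half (Theorem 2). With unit demand, $N$ goods per market, and a fixed number $S\ge2$ of signals, the closest they can all come is $e^{-\Theta(\sqrt N)}$ (Theorem 3).
- **Complements.** Admitting any one non-substitutable preference alongside unit demand destroys the guarantee (Proposition 2). With complementary pairs, the unique equilibrium can leave every student an arbitrarily small fraction (Theorem 4).
- **Other rules.** Take any rule that turns finitely many messages, at least two, into picking orders. If it has an equilibrium in which every message is strictly preferred by a positive mass of students, then in some economy it has an equilibrium that hurts everyone (Theorem 5).

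We also answer Gao's question of whether equilibria are payoff-equivalent. One economy can have an equilibrium in which everyone loses almost half and another in which everyone gains by an arbitrarily large factor (Proposition 1).

The losses arise because an early pick is a claim on every good in a market. Students may need priority only to compete with people like themselves, a race that gains them nothing as a group. Once at the front, they also take goods that they only slightly prefer and that others value highly.

The next subsection illustrates this force. Section 2 discusses related work and Section 3 sets up the model. Section 4 gives the welfare bounds, Section 5 treats other ordering rules, and Section 6 concludes. Appendix A describes the allocation process, and Appendix B contains the proofs.

### 1.1 A Motivating Example

Two groups, $H$ and $L$, each have mass one. Each student wants at most one course and one dorm. A dash marks an unacceptable good.

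| | Seminar (course) | Workshop (course) | Suite (dorm) | Hall (dorm) |
|---|---|---|---|---|
| Capacity | 0.02 | 0.18 | 0.02 | 0.18 |
| Value to $H$ | 11 | 10 | 80 | – |
| Value to $L$ | 80 | – | 11 | 10 |

Under independent RSD, the groups split the seminar and the suite evenly. Every student expects $0.01\cdot11+0.18\cdot10+0.01\cdot80=2.71$.

Now let each student name the market in which she wants to go first. Suppose $H$ names courses and $L$ names dorms. Then $H$ takes the whole seminar, $L$ takes the whole suite, and everyone expects $0.02\cdot11+0.18\cdot10=2.02$. Switching yields only $0.02\cdot80=1.6$, so this is an equilibrium. Everyone has lost about a quarter of her utility.

There is no other equilibrium. By symmetry, suppose that a fraction $z$ of $H$ names courses and at least a fraction $z$ of $L$ names dorms. Naming courses gives an $H$ student at least $\min\{10,1.8/z\}$. All the goods $H$ accepts are together worth $3.62$ per head, so $z>0.49$. Naming dorms then gives at most $1.6/z$, which forces $z=1$.

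## 2 Related Literature

The closest work is Gao (2025). His Proposition 6 proves the ex-ante improvement under common values by letting a student imitate the population's distribution of signals. Abdulkadiroğlu, Che, and Yasuda (2011) use this argument to show that the Boston mechanism improves on deferred acceptance when rankings are common and schools have no priorities. Their 2015 paper adds signals to deferred acceptance. School priorities can overturn the comparison (Ergin and Sönmez, 2006; Troyan, 2012), and Budish and Cantillon (2012) show that strategic play in a course draft can be costly. Our losses require neither exogenous priorities nor misreported rankings. To our knowledge, no welfare bound for pairing was known for general rankings.

A second literature links decisions to elicit intensities without money (Casella, 2005; Jackson and Sonnenschein, 2007). The pseudo-market of Hylland and Zeckhauser (1979) prices each good separately and yields ex-ante efficient allocations, which no lottery can dominate. Our results measure what can go wrong when students choose only their priority in a whole market.

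Immorlica, Lucier, Weyl, and Mollner (2017) evaluate a matching mechanism by the factor by which all agents could simultaneously be made better off. Garg, Tao, and Végh (2025) show that this factor is at most logarithmic for probabilistic serial. We use the same kind of measure, but compare an equilibrium with the mechanism it would replace. Csáji and Pejó (2026) improve on RSD in finite markets by correlating its draws using reported rankings. Theorem 5 concerns the continuum and does not conflict with their result.

Finally, RSD in a large market is the eating process of Bogomolnaia and Moulin (2001). See Che and Kojima (2010), and Nguyen, Peivandi, and Vohra (2016) for eating with bundles. Lemma 1 adapts to this process the familiar fact that removing competitors helps under substitutes (Kelso and Crawford, 1982; Crawford, 1991). Theorem 1 follows quickly from it, and the main work lies in Theorems 2–5.

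## 3 Model

There is a unit mass of students with atomless measure $\mu$. The sets of courses and dorms are finite, and each good has a nonnegative capacity. Student $i$ values a set of courses $C$ and a dorm $d$ at
$$v_i(C)+w_i(d).$$
Values are measurable in $i$ and have no ties within a market. A student may take nothing in either market, and $v_i(\emptyset)=w_i(\emptyset)=0$. An option is *acceptable* if its value is positive. Let $\mathrm{Ch}_i(A)$ be her favorite subset of a set $A$ of courses.

**Definition 1.** Student $i$ has **substitutable** preferences if $c\in\mathrm{Ch}_i(A)$ implies $c\in\mathrm{Ch}_i(A\setminus\{c'\})$ for every $c'\ne c$. She has **unit demand** if no set of two or more courses is acceptable.

Unit demand implies substitutability. So do additive values with a cap on the number of courses.

Paired serial dictatorship with $S$ signals runs as follows.

1. Each student sends a signal in $\{1,\dots,S\}$.
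2. Students choose their favorite available set of courses in decreasing order of signals.
3. Students choose their favorite available dorm in increasing order of signals.

Ties are broken by independent uniform lottery numbers, with the usual exact law of large numbers. Independent RSD is the case $S=1$.

Given a profile of signals, let $V_i(s)$ and $W_i(s)$ be student $i$'s expected course and dorm utilities from sending $s$. Let $V_i^0$ and $W_i^0$ be their counterparts under independent RSD. We compare
$$U_i=\max_s\,\{V_i(s)+W_i(s)\}\qquad\text{with}\qquad R_i=V_i^0+W_i^0.$$
A profile is an *equilibrium* if almost every student sends a maximizing signal, so that $U_i$ is her payoff. It is *strict* if her maximizer is unique. We identify profiles that agree almost everywhere.

## 4 Welfare

### 4.1 Substitutes

A student who sends the highest signal competes for courses with only part of the population. Under substitutes, this can only help her.

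**Theorem 1 (Half Guarantee).** *Suppose all students have substitutable preferences. For every $S$, every profile of signals, and every student $i$,*
$$V_i(S)\ge V_i^0\qquad\text{and}\qquad W_i(1)\ge W_i^0.$$
*Hence $U_i\ge\max\{V_i^0,W_i^0\}\ge R_i/2$.*

A student needs no forecast of the others' signals to secure this amount. She simply asks to go first in the market that contributes more to her current utility.

Pairing only rearranges places in two queues, so one might expect a large loss for some students to require a gain for others. The next result shows that it does not.

**Theorem 2 (Everyone Can Lose Almost Half).** *For every $n\ge1$ and $\varepsilon>0$, there is a unit-demand economy with $n(n+1)$ courses and $n(n+1)$ dorms with the following property. For every $S\ge2$, the equilibrium is unique, and every student has*
$$U_i<\Big(\frac1{2-2^{-n}}+\varepsilon\Big)R_i.$$

Two courses and two dorms thus suffice for everyone to lose almost a third.

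The construction arranges the courses in a grid. Each group that ends up choosing first wants one column, and each group that ends up choosing last wants one row. Under RSD, a row group can move along its row and meets only one small rival group at each course. It therefore does almost as well as if it had the top signal. The dorm market reverses the roles. Independent RSD then gives everyone nearly the benefit of top priority in both markets, while pairing gives it in one.

The grid needs about $n^2$ goods to come within $2^{-n}$ of one half. For fixed $S$, this is optimal up to a constant factor. Let $\rho(N,S)$ be the infimum of $\operatorname{ess\,sup}_i U_i/R_i$ over all equilibria with $S$ signals of all unit-demand economies that have at most $N$ goods per market and $R_i>0$ for all $i$.

**Theorem 3 (Rate).** *There is an absolute constant $K$ such that, for all $N\ge2$ and $S\ge2$,*
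$$\frac12+e^{-KS\sqrt N}\ \le\ \rho(N,S)\ \le\ \frac12+2^{-\sqrt N}.$$

Gains are not bounded in the way that losses are. With larger capacities, the same grid has a second equilibrium in which the row groups choose first.

**Proposition 1 (Ranked Equilibria).** *For every $\varepsilon>0$, there is a unit-demand economy that has the following two strict equilibria for every $S\ge2$. In one, $U_i<(\frac12+\varepsilon)R_i$ for all $i$. In the other, $U_i>R_i/\varepsilon$ for all $i$.*

### 4.2 Complements

Suppose some students want a lab only together with a lecture. Other demand for the lecture then protects the lab, because once the lecture fills, the lab is left for those who want it on its own. Pairing can move that protective demand to the back of the queue. Every failure of substitutability allows this to happen.

**Proposition 2 (Substitutability Is Needed).** *Let $v$ be a non-substitutable course valuation and let $\varepsilon>0$. There is an economy in which each student has either valuation $v$ or unit demand, and in which, for every $S\ge2$, some equilibrium gives $U_i<\varepsilon R_i$ to a positive mass of students.*

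As with substitutes, the worst case can befall everyone at once.

**Theorem 4 (Everyone Can Lose Almost Everything).** *For every $\varepsilon>0$, there is an economy with one dorm, in which no student accepts more than two courses, with the following property. For every $S\ge2$, the equilibrium is unique and $U_i<\varepsilon R_i$ for every student.*

## 5 Other Ordering Rules

A designer might hope that a gentler rule is safe. For instance, students could choose among a few ways of dividing lottery tickets between the markets.

An *ordering rule* has a finite set of at least two messages. For each distribution $\pi$ of messages, it specifies a distribution function $F_s^m$ for the position of a student who sends $s$ in market $m\in\{c,d\}$. A student's position is the mass that chooses before her, so
$$\sum_s\pi_sF_s^m(x)=x\qquad\text{for all }x\in[0,1].$$
Positions are independent of preferences given messages, and serial dictatorship is then run in each market. Paired serial dictatorship with $S\ge2$ is one such rule.

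**Definition 2.** An equilibrium of an ordering rule **screens** if each message is the unique best response of a positive mass of students.

**Theorem 5 (Screening Is Never Safe).** *Suppose an ordering rule has an equilibrium that screens in some economy. Then in some unit-demand economy it has a strict equilibrium, with the same distribution of messages, in which every student is strictly worse off than under independent RSD.*

The distribution of messages in a screening equilibrium therefore cannot by itself show that anyone has benefited. Theorem 5 is weaker than Theorem 2 in two respects: the loss may be small, and the equilibrium need not be unique.

## 6 Conclusion

Under substitutes, pairing can cost a student at most half of her expected utility, and it can cost all students nearly that much together. With complements there is no positive guarantee. These are worst cases. The extreme examples use widely varying capacities and values, and they are consistent with pairing working well in typical markets. They do suggest what a designer should look for: groups that compete internally in one market while mildly preferring goods that matter greatly to others.

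Several questions remain. Theorem 3 does not identify the constant in the exponent or its true dependence on $S$. Theorem 5 does not cover rules that rely on messages left unused in equilibrium. Finally, all of our results are for a continuum of students, and the corresponding bounds for small markets are open.

## Appendix A: Mechanism Details

The students who send $s$ form *block* $s$, of mass $\pi_s$. Each block runs on its own clock $t\in[0,1]$, and by time $t$ a fraction $t$ of each preference type in the block has chosen. The stock of a good falls at a rate equal to the mass of the block's students who would choose it from the goods in stock. These rates change only when a good runs out, so the process has finitely many *phases* with constant choices. A student who sends $s$ chooses at a uniform time on the clock of block $s$, even if that block has mass zero. Under RSD, the whole population forms one block.

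Scaling all masses and capacities by a common factor changes nothing, and we do so freely in the constructions.

Under unit demand, a *top set* of a student in a market consists of an acceptable good and all the goods she prefers to it. Its weight $\omega_T>0$ is the value of its worst good minus the value of her next best option, which may be to take nothing. Her expected utility in that market is
$$\sum_T\omega_T\Pr(\text{some good in }T\text{ is in stock at her turn}).\tag{1}$$

**Lemma 1.** *Suppose preferences are substitutable. In either market, at each time $t$ on the clock of the block that chooses first, the stock of every good is at least its stock at time $t$ under RSD.*

*Proof.* Divide $[0,1]$ into finitely many intervals on which neither process changes phase, and induct on the intervals. Suppose the claim holds at the start of an interval. Then the set $A$ in stock under RSD is contained in the set $A'$ in stock for the first block.

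There is nothing to prove for goods outside $A$. Let $g\in A$. By substitutability, every student who chooses $g$ from $A'$ also chooses it from $A$. Since the block is a subset of the population, $g$ is depleted weakly faster under RSD throughout the interval. ∎

## Appendix B: Omitted Proofs

### PROOF OF THEOREM 1

By Lemma 1, at each time $t$ a student in block $S$ can choose any set of courses that she could have chosen at time $t$ under RSD. Integrating over $t$ gives $V_i(S)\ge V_i^0$. The same argument gives $W_i(1)\ge W_i^0$. Utility in the other market is nonnegative, so $U_i\ge\max\{V_i^0,W_i^0\}$. ∎

### PROOF OF THEOREM 2

**Step One: The Economy.** Fix $0<\delta\le1/3$ and $0<\theta\le1/2$. For $k=1,\dots,n+1$, let
$$h_k=\theta\delta^{\,n+1-k},\qquad Q_k=h_1+\dots+h_k<\frac{h_k}{1-\delta}<1.$$
For each row $k\le n+1$ and column $j\le n$, there is a course $c_{kj}$ and a dorm $d_{kj}$, each with capacity $h_k$. There are $2n$ groups $H_1,\dots,H_n,L_1,\dots,L_n$, each of mass one. Group $H_j$ accepts exactly the following goods:

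- the courses in column $j$, ranked $c_{1j}\succ\dots\succ c_{n+1,j}$, with values in $[1/\theta,\,(1+\delta)/\theta]$;
- the dorms in row $j$, ranked $d_{j1}\succ\dots\succ d_{jn}$, with values in $[(1-2\delta)/h_j,\,(1-\delta)/h_j]$.

Group $L_j$ is the same with courses and dorms exchanged. Note that only $H_j$ accepts $c_{n+1,j}$.

**Step Two: Independent RSD.** Every column is exhausted by time $Q_{n+1}<1$. Group $H_j$ receives all of $c_{n+1,j}$, so its course utility is at least $1$.

Let $\tau_\ell$ be the first time at which $d_{j1},\dots,d_{j\ell}$ are all gone, with $\tau_0=0$. Dorm $d_{j\ell}$ is taken only by $L_\ell$, before time $\tau_\ell$, and by $H_j$, between $\tau_{\ell-1}$ and $\tau_\ell$. Hence
$$h_j\le\tau_\ell+(\tau_\ell-\tau_{\ell-1}).$$
By induction, $\tau_n\ge(1-2^{-n})h_j$. Group $L_j$ is symmetric, so every student has
$$R_i\ge1+(1-2\delta)(1-2^{-n}).\tag{2}$$

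**Step Three: An Equilibrium.** Let every $H_j$ send $S$ and every $L_j$ send $1$. All goods are then exhausted by the block that chooses first. A member of $H_j$ receives her share of column $j$ and no dorm, so her payoff lies between $1$ and $(1+\delta)/(1-\delta)$.

An intermediate signal would give her zero. Signal $1$ would give her no course, and a dorm in row $j$ with probability $Q_j$, which is worth at most $(1-\delta)Q_j/h_j<1$. The profile is therefore a strict equilibrium. By (2), it satisfies the bound in the theorem for all small $\delta$, whatever the value of $\theta$.

**Step Four: Uniqueness.** Now take $\theta=\delta<1/(2n+4)$ and fix any equilibrium. Consider the mass of each $H_j$ that sends $S$ and the mass of each $L_j$ that sends $1$. Let $z$ be the smallest of these $2n$ numbers. By symmetry, suppose $H_j$ attains it.

In block $S$, course $c_{n+1,j}$ is depleted at rate at most $z$. Signal $S$ therefore gives a member of $H_j$ at least $\min\{1/\theta,1/z\}$. The average payoff in $H_j$ cannot exceed the total value of the goods it accepts, which is at most $\frac{1+\delta}{1-\delta}+n\le n+2$. Since $1/\theta>n+2$, we obtain
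$$z\ge\frac1{n+2}>2\delta>Q_{n+1}.$$

It follows that all courses are exhausted within block $S$, and that row $j$ of the dorms is gone by time $Q_j/z<1$ of block $1$. Any signal other than $S$ thus gives a member of $H_j$ at most $(1-\delta)Q_j/(h_jz)<1/z$, while $S$ gives at least $1/z$. So all of $H_j$ sends $S$. Then $z=1$, and the profile is that of Step Three. ∎

### PROOF OF THEOREM 3

For the upper bound, apply Theorem 2 with the largest $n$ such that $n(n+1)\le N$. Then $n>\sqrt N-3/2$, and
$$\frac1{2-2^{-n}}\le\frac12+\frac{2^{-n}}3\le\frac12+2^{-\sqrt N}.$$

For the lower bound, let $\delta=e^{-k}\le1/100$, and suppose that an equilibrium has $U_i<(\frac12+\delta^2)R_i$ for almost every $i$. It suffices to show that $k=O(S\sqrt N)$. All implied constants in this proof are absolute.

Normalize $R_i=1$ and put
$$\eta=2N/k^2.$$
We may assume $\eta\le1/2$, since otherwise $k<2\sqrt N$. Note that $\sqrt\delta=e^{-k/2}=O(\eta)$.

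For a top set $T$, let $p_s(T)$ be the probability in (1) under signal $s$, and let $p_0(T)$ be that probability under RSD. The plan is to show that every block has mass $O(\sqrt\eta)$.

**Step One: Tight Sets.** Call a top set $T$ *tight* if
$$p_0(T)>(1-\delta)\big(p_1(T)+p_S(T)\big).$$
Summing over a student's top sets in both markets gives
$$\sum_T\omega_T\big(p_1(T)+p_S(T)-p_0(T)\big)\le2U_i-1<2\delta^2.$$
Every term is nonnegative by Lemma 1, and the term of a set that is not tight is at least $\delta\,\omega_Tp_0(T)$. Sets that are not tight therefore contribute less than $2\delta$ to $R_i$. This has two consequences for almost every student.

(a) *She has a tight set in each market.* By Theorem 1, each market contributes at most $U_i$ to $R_i$. Each therefore contributes more than $\frac12-\delta^2>2\delta$.

(b) *For each signal $s$, she has a tight set in some market with $p_s(T)\le y$, where $y=\frac12+2\delta$.* Otherwise signal $s$ would give her at least $y(1-2\delta)>\frac12+\delta^2$.

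Call a tight set of courses *rare* if $p_S(T)<1$. A tight set of courses that is not rare has
$$p_0(T)>1-\delta\qquad\text{and}\qquad p_1(T)\le2\delta.\tag{3}$$
The same definition and conclusion apply to dorms, with signals $1$ and $S$ exchanged.

**Step Two: Few Outsiders Have Rare Sets.** Let $E$ be the set of students outside block $S$ who have a rare set of courses.

**Claim 1.** $\mu(E)\le\eta\,\pi_S$.

*Proof.* For $i\in E$, let $T_i$ be her smallest rare set of courses and put $h_i=p_S(T_i)\in(0,1)$. If $\pi_S=0$, no such set exists, so assume $\pi_S>0$. By tightness, $i$ chooses from $T_i$ under RSD at all times before $(1-\delta)h_i$.

Fix $i\in E$, write $h=h_i$, and let $A$ be the set of courses that are gone by time $h$ in block $S$. For $t<h$, define the following under RSD:

- $A(t)$ is the set of courses in $A$ that are still in stock;
- $X(t)$ is their total stock;
- $b(t)$ is the mass of signal-$S$ students whose choice at time $t$ lies in $A$.

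Consider a signal-$S$ student whose RSD choice at time $t$ is outside $A$, possibly the outside option. She prefers it to everything in $A(t)$, and in block $S$ it remains available through time $h$. She therefore never takes a course from $A(t)$ in block $S$. Since block $S$ exhausts $A(t)$ by time $h$, its stock of $A(t)$ at time $t$ is at most $b(t)(h-t)$. Lemma 1 now gives
$$r(t):=\frac{X(t)}{h-t}\le b(t)\le\pi_S.\tag{4}$$

Let $[\tau_{j-1},\tau_j)$ be the phases of RSD in which some course is in stock. There are at most $N$ of them. Say that $i\in E$ is *active* in phase $j$ if $\tau_{j-1}<(1-\delta)h_i$. In that case she chooses from $T_i$ throughout the phase, and we put
$$\tau_{ij}=\min\{\tau_j,(1-\delta)h_i\},\qquad \xi_{ij}=\ln\frac{h_i-\tau_{j-1}}{h_i-\tau_{ij}}.$$
Summing over her active phases gives $\sum_j\xi_{ij}=k$.

Let $m_{ij}$ be the mass of students $i'\in E$ who are active in phase $j$ and have $h_{i'}\le h_i$. These students lie outside block $S$ and choose from $T_{i'}\subseteq A$. By (4), $X$ falls at rate at least $r(\tau_{j-1})+m_{ij}$ during phase $j$. Dividing the resulting bound on $X(\tau_{ij})$ by $h-\tau_{ij}$ gives
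$$r(\tau_{ij})\le r(\tau_{j-1})-m_{ij}\big(e^{\xi_{ij}}-1\big).$$
Since $0\le r\le\pi_S$, summing over active phases yields
$$\sum_jm_{ij}\big(e^{\xi_{ij}}-1\big)\le\pi_S.\tag{5}$$

Let $\phi(u)=\sup_{\xi\ge0}\{\xi-u(e^\xi-1)\}$. This equals $u-1-\ln u$ for $u\le1$ and zero for $u\ge1$. It is nonincreasing, and its integral over $(0,\infty)$ is $1/2$. For any $\lambda>0$, (5) implies
$$k=\sum_j\xi_{ij}\le\lambda\pi_S+\sum_j\phi(\lambda m_{ij}).\tag{6}$$

Fix a phase $j$ and line up its active students in increasing order of $h_i$. The student at cumulative mass $u$ has $m_{ij}\ge u$. The integral of $\phi(\lambda m_{ij})$ over these students is therefore at most $1/(2\lambda)$. Integrating (6) over $E$ gives
$$k\,\mu(E)\le\lambda\pi_S\,\mu(E)+\frac N{2\lambda}.$$
Taking $\lambda=k/(2\pi_S)$ proves the claim. ∎

Symmetrically, the students outside block $1$ who have a rare set of dorms have mass at most $\eta\,\pi_1$.

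**Step Three: Counting Seats.** Fix one market and a position $x\in[0,1]$ in its equilibrium queue. Let $A$ be the set of goods that are gone by position $x$.

**Claim 2.** *Let $J$ be a set of students of mass $G$, each of whom receives a good in $A$ with probability at least $1-\delta$ under RSD. Let $\ell$ be the expected mass of members of $J$ whose equilibrium position is after $x$. Then*
$$\ell\le\delta+\sqrt{2(x-G+\delta)}.$$

*Proof.* The total capacity of $A$ lies between $G-\delta$ and $x$. In equilibrium, $J$ takes at most $G-\ell$ of it. Students outside $J$ therefore take a quantity $\kappa\ge\ell-\delta$.

The goods that are gone by time $t$ under RSD have total capacity at most $t$. So a mass at least $\kappa-t$ of students outside $J$ take in equilibrium, with positive probability, a good in $A$ that is still in stock at time $t$ under RSD. Each of them prefers that good to every option outside $A$, because all such options were available when she took it. Each therefore chooses from $A$ at time $t$ under RSD.

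Integrating over $t\in[0,\kappa]$ shows that students outside $J$ take at least $\kappa^2/2$ of $A$ under RSD. Hence $x\ge G-\delta+\kappa^2/2$, and the claim follows. ∎

**Step Four: The Extreme Blocks Are Small.** By symmetry, suppose $\pi_1\ge\pi_S$. Apply Claim 2 to courses, with $x=1-\pi_1+2\delta\pi_1$ and with $J$ the set of students outside both $E$ and block $S$. Its hypothesis holds by (a) and (3). Claim 1 gives
$$x-G\le\eta\pi_1+2\delta,\qquad \ell\ge(1-2\delta)(1-\eta)\pi_1\ge\pi_1/3.$$
Thus $\pi_1/3\le\delta+\sqrt{2\eta\pi_1+6\delta}$, which implies
$$\pi_S\le\pi_1=O(\eta+\sqrt\delta)=O(\eta).$$
Together with Claim 1, this shows that the students who have any rare set have mass $O(\eta)$.

**Step Five: Every Block Is Small.** Fix $s$ with $\pi_s>0$. In each market $m$, let $J^m$ be the set of students who have a top set with $p_0(T)>1-\delta$ and $p_s(T)\le y$, and let $G^m$ be its mass. By (b), (3), and Step Four,
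$$G^c+G^d\ge1-O(\eta).$$

Let $x^m$ be the position reached at time $y$ of block $s$ in market $m$. Claim 2 applies to $J^m$ and $x^m$. Because the two queues order the blocks in opposite ways,
$$x^c+x^d=1-\pi_s+2y\pi_s\le1+4\delta.$$
In one of the markets, therefore, $x^m-G^m\le O(\eta)$.

In that market, the blocks ahead of $s$ have mass $x^m-y\pi_s$. So a mass at least $y\pi_s-O(\eta)$ of $J^m$ lies in block $s$ or behind it. Each of these students chooses after position $x^m$ with probability at least $1-y$. Claim 2 gives
$$(1-y)\big(y\pi_s-O(\eta)\big)\le O(\sqrt\eta),$$
and so $\pi_s=O(\sqrt\eta)$.

Summing over the blocks, $1=O(S\sqrt\eta)=O(S\sqrt N/k)$, as required. ∎

### PROOF OF PROPOSITION 1

Use the economy of Theorem 2 with $\theta=1/2$ and $n\ge3$, taking $n$ large and then $\delta<1/n$ small. Steps Two and Three of that proof give the first equilibrium. Theorem 1, applied to that equilibrium, gives $R_i\le2(1+\delta)/(1-\delta)$.

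Now let every $H_j$ send $1$ and every $L_j$ send $S$. Group $H_j$ takes all of row $j$ of the dorms, whose capacity is $nh_j<1$. Its payoff is at least $n(1-2\delta)$. Any other signal gives no dorm, and hence at most the value of one course, which is at most $2(1+\delta)$. The same holds for $L_j$. For small $\delta$, this profile is therefore a strict equilibrium with $U_i/R_i>n/3$. ∎

### PROOF OF PROPOSITION 2

Let $\mathrm{Ch}$ be the choice function of $v$. There are a set $A$ and distinct courses $c,c'$ with $c\in\mathrm{Ch}(A)$ and $c\notin\mathrm{Ch}(A\setminus\{c'\})$. Necessarily $c'\in\mathrm{Ch}(A)$.

Fix $0<\theta<\min\{\varepsilon,1\}$. Give $c$ and $c'$ capacity $\theta$, give the rest of $A$ ample capacity, and give all other courses capacity zero. There is one dorm, of capacity $1/2$, and there are three groups.

1. A mass $1$ has valuation $v$ and does not accept the dorm.
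2. A mass $1$ accepts only $c'$, with value $1$, and the dorm, with value $3$.
3. A mass $\theta/4$ accepts only $c$, with value $1$.

Under RSD, $c'$ runs out at time $\theta/2$, after which the first group stops taking $c$. At most $3\theta/4$ of $c$ is ever taken, so the third group has $R_i=1$.

Let the second group send $1$ and the others send $S$. The first and third groups value only courses, so $S$ is optimal for them. The second group gets $3/2$, and would get at most $1$ from any other signal. In this equilibrium $c$ is gone by time $\theta$ of block $S$, so the third group has $U_i\le\theta$. ∎

### PROOF OF THEOREM 4

**Step One: The Economy.** Fix an integer $M\ge8$. Put $n=M^2$, $\theta=1/(3M)$, and $h_k=2^{k-n}\theta$. For $k=1,\dots,n$, there is a lecture $c_k$ with capacity $2h_k$ and a lab $c_k'$ with capacity $(1+1/M)h_k$. The dorm has capacity $\theta$.

Populations $H$ and $L$ each have mass one, and each is split into $n$ equal groups. Group $L_j$ accepts only the single courses
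$$c_1\succ\dots\succ c_j\succ c_j'\succ c_{j+1}\succ\dots\succ c_n.$$
Group $H_j$ has the same list, with the pair $\{c_k,c_k'\}$ inserted directly above each $c_k$. In both lists, the entries down to and including $c_j'$ have values in $[1/h_j,2/h_j]$, and later entries have values in $(0,1]$. Population $L$ values the dorm at $18/\theta$, and $H$ does not accept it.

**Step Two: All of $H$ Sends $S$.** In an equilibrium, let $s$ be the lowest signal sent by a positive mass of $H$, and suppose $s<S$. Everything in stock during block $s$ is in stock throughout block $S$. Moreover, signal $S$ yields the favorite option $\{c_1,c_1'\}$ with positive probability. So $s$ can be optimal only if it yields that pair with probability one. But then all of $H$ receives $c_1$, which exceeds its capacity.

**Step Three: The Course Market.** Suppose all of $H$ sends $S$, and let $y$ be the mass of $L$ that does not. When $y=0$, the course market is the same as under RSD.

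Until $c_1,\dots,c_k$ are all gone, every $H$ student takes a course with index at most $k$. These courses have total capacity less than $8h_k$. The first $k$ lectures are therefore gone by time $8h_k$ of block $S$.

At every time, $H_j$ chooses a given lecture exactly when $L_j$ would. So $H$ takes at least half of each lecture, and exactly half if $y=0$. While $c_k$ is in stock, its lab is taken only in pairs, and each $H$ student who takes $c_k$ also takes the lab if it remains. Hence at most $h_k/M$ of the lab remains when the lecture runs out, with equality if $y=0$.

Under RSD, this remainder is shared equally among the members of $H_k\cup L_k$, who have mass $2/M^2$. Thus
$$R_i\ge M/2\quad\text{for every student.}\tag{7}$$
Indeed, for any $y$, group $H_k$ alone would finish the remainder by time $(8+M)h_k<1$. So all courses are gone within block $S$, and
$$V_i(S)\le2(8+M)+1=2M+17.\tag{8}$$

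If $y\ge2/M$, no lab outlasts its lecture. To see this, induct on $k$. If it holds for all smaller indices, everyone in block $S$ takes $c_k$ during the same interval of time. Then $H$ takes
$$\frac{2h_k}{2-y}\ge(1+1/M)h_k$$
of the lecture, which exhausts the lab. Consequently,
$$V_i(S)\le17\quad\text{if }y\ge2/M.\tag{9}$$

**Step Four: All of $L$ Sends $1$.** Signal $1$ gives an $L$ student at least $18\min\{1/\theta,1/y\}$.

Suppose $y<2/M$. Then signal $1$ gives more than $9M$. Signal $S$ yields the dorm with probability at most $\theta/(1-y)\le2\theta$, so by (8) it gives at most $2M+53<9M$. No $L$ student would send $S$, a contradiction.

Hence $y\ge2/M>\theta$, and the dorm is gone before block $S$ chooses. By (9), signal $S$ gives at most $17$, while signal $1$ gives at least $18$. So $y=1$. Signals below $S$ yield no courses, and the argument of Step Two, applied to the dorm, shows that all of $L$ sends $1$.

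Conversely, this profile is an equilibrium. Population $H$ gets a positive payoff of at most $17$, and would get zero from any other signal. Population $L$ gets $18$, and would get at most $17$ from any other signal. By (7), every student has $U_i/R_i\le36/M$, which is below $\varepsilon$ for large $M$. ∎

### PROOF OF THEOREM 5

**Step One: Extracting the Incentives.** Let $\pi$ and $F_s^m$ come from the equilibrium that screens. Every $\pi_s$ is positive, so the identity $\sum_s\pi_sF_s^m(x)=x$ makes every $F_s^m$ continuous with $F_s^m(0)=0$.

A student's utility in each market is a nonincreasing step function of her position. For each $s$, choose a student whose unique best response is $s$. We obtain finite sets of thresholds $X^c,X^d\subset(0,1)$ and weights $\lambda_{sx}^m\ge0$ such that $s'=s$ uniquely maximizes
$$\Phi_s(s')=\sum_m\sum_{x\in X^m}\lambda_{sx}^mF_{s'}^m(x).$$
By strictness, we may perturb the weights to be positive. We may also delete every threshold at which $F_{s'}^m(x)$ does not depend on $s'$. Some threshold remains, say in $X^c$.

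Let $x_0$ be the largest number such that $F_s^c(x)=x$ for all $s$ and all $x\le x_0$. Then $x_0<\min X^c$. There is a sequence $z\downarrow x_0$, with $z<\min X^c$, along which
$$\Delta=\max_s\,\{z-F_s^c(z)\}$$
is positive and is attained by one fixed message $s^*$. Along this sequence, $\Delta\to0$. Since $\sum_s\pi_s(z-F_s^c(z))=0$, we have $|z-F_s^c(z)|=O(\Delta)$ for every $s$. Implied constants in this proof do not depend on $z$.

Put $\sigma=\Delta^{3/4}$ and $B_{s^*}=\Delta^{-1/2}$, and put $B_s=1$ for $s\ne s^*$.

**Step Two: The Economy.** For each message $s$, there is a unit-demand type $s$ of mass $\pi_s$. There are three kinds of goods.

*A common course $g$.* It has capacity $z$, and type $s$ values it at $B_s+\sum_{x\in X^c}\lambda_{sx}^c$.

*Private goods.* For each $s$, $m$, and $x\in X^m$, there is a good in market $m$ with label $x$ that only type $s$ accepts. Its value is $\sum_{x'\ge x}\lambda_{sx'}^m$, and its capacity is $\pi_s\big(F_s^m(x)-F_s^m(x^-)\big)$. Here $x^-$ is the preceding threshold. For the first threshold, $x^-=z$ in the course market and $x^-=0$ in the dorm market.

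*Contested goods.* Let $s\ne s^*$. Since $\Phi_{s^*}(s^*)>\Phi_{s^*}(s)$, some market $m$ has a threshold $x$ with
$$F_{s^*}^m(x)>F_s^m(x).\tag{10}$$
Take the first such threshold in that market. Then $F_{s^*}^m(x^-)\le F_s^m(x)+O(\Delta)$, so the private good of $s^*$ with label $x$ has capacity bounded away from zero. Split off $\sigma$ units of it as a new good $e_s$, also with label $x$. Only types $s$ and $s^*$ accept $e_s$. Each gives it a fixed value strictly between the values of its own private good with label $x$ and its next private good (or zero), avoiding ties.

**Step Three: Equilibrium.** Let each type $s$ send $s$. Everyone ranks $g$ first among courses, so it runs out at position $z$.

The mass of type $s$ that chooses before a threshold $x$ is $\pi_sF_s^m(x)$. This equals the capacity of its goods with labels up to $x$, plus its share of $g$ in the course market, where contested goods are counted as belonging to $s^*$. So no type $s\ne s^*$ turns to $e_s$ before the position given by its label, and by then $s^*$ has exhausted it. Each type therefore receives exactly its own goods and its share of $g$, and every good with label $x$ is gone by position $x$.

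It follows that message $s'$ gives type $s$ at most $\Phi_s(s')+B_sF_{s'}^c(z)$. Message $s$ gives at least $\Phi_s(s)+B_sF_s^c(z)-O(\sigma)$. Since
$$B_s\,\big|F_{s'}^c(z)-F_s^c(z)\big|=O(\Delta^{1/2}),$$
the profile is a strict equilibrium for small $\Delta$.

**Step Four: Everyone Prefers RSD.** Under RSD, every type receives $g$ with probability $z$. Fix $s\ne s^*$, with $m$ and $x$ as in (10). Type $s$ reaches $e_s$ at time $F_s^m(x)+O(\Delta)$ and needs a further $\sigma/\pi_s$ to exhaust it. Type $s^*$ cannot reach it before time $F_{s^*}^m(x)-O(\sigma)$. By (10), type $s$ receives all of $e_s$ when $\Delta$ is small.

We now use (1) to compare RSD with the equilibrium. All weights are bounded, except the weight of $\{g\}$ for type $s^*$.

For $s\ne s^*$, no top set loses more than $O(\Delta)$ in probability under RSD. The top set ending at $e_s$ has a fixed positive weight and gains at least $\sigma/\pi_s-O(\Delta)$. Since $\sigma/\Delta\to\infty$, type $s$ strictly prefers RSD for small $\Delta$.

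For $s^*$, the top set $\{g\}$ has weight $\Delta^{-1/2}$ and gains probability $\Delta$. Every other top set loses at most $O(\sigma)$. The net gain is at least $\Delta^{1/2}-O(\Delta^{3/4})$, which is positive for small $\Delta$. ∎
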